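# Exact and Approximate Protection from Private Persuasion through Peer Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender wants a winning coalition of identical binary-action receivers to take an action that they would reject under their common prior on a binary state. The receivers sit on a network, and each sees his own message and those of his neighbors. We ask which networks remove the sender's advantage from private messages, and how many links they need. For every monotone voting rule, the advantage vanishes if and only if some set of receivers with nested neighborhoods meets every winning coalition. Under majority rule, this takes quadratically many links. Approximate protection is far cheaper. Every network has an extension, with average and maximum neighborhood size larger by a factor polynomial in $1/\varepsilon$, that holds the sender to $1+\varepsilon$ times her public value for every critical mass of at least half. In large populations with the critical mass bounded away from unanimity, polynomial dependence on $1/\varepsilon$ is necessary. For any finite state space, the same construction gives networks of degree at most $d$ that keep beliefs within mean-square distance $O(1/\log d)$ of those produced by nested disclosure. In large populations, this order is optimal.

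**Keywords:** Bayesian Persuasion; Networks; Voting; Expanders

**JEL Classification:** C72, D72, D82, D85

## 1 Introduction

A campaign that can address voters one by one does not have to convince all of them at once. When its proposal is bad, it can mislead a randomly chosen majority and give up on the rest. The proposal then passes more often than under any public announcement (Arieli and Babichenko, 2019; Kerman, Herings, and Karos, 2024). The obvious defense is for voters to compare what they were told.

**Information spillovers.** Kerman, Tenev, and Zabarnyi (2025), henceforth KTZ, study this defense when each receiver sees the messages of his immediate neighbors. The sender's value always lies between the public value $V^p$, attained on the complete network, and the private value, attained on the empty network. For several families of networks, KTZ show that adding links raises the value all the way to the private one. More communication can therefore hurt the receivers.

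**Our focus.** We take the receivers' side of the problem. KTZ note that receivers who could link at no cost would form the complete network, but a large population cannot do so. **Which networks take away the sender's advantage from private messages, and how much communication do they need?** The sender knows the network and can spread a message over several people so that only the intended reader can decode it. It is thus unclear whether a bounded number of contacts per person can ever come close to the complete network.

**Our contribution in a nutshell.** The first two results concern the model of KTZ: two states, two actions, and $n$ identical receivers who reject the proposal under the prior.

First, we characterize exact protection. Call a set of receivers a *chain* if their neighborhoods are nested. Under any monotone voting rule, the value is $V^p$ if and only if some chain meets every winning coalition (Theorem 1). If the sender needs $k$ receivers, the least number of links that achieves this is $\binom{n-k+1}{2}$.

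Second, and this is our main result, approximate protection needs only linearly many links (Theorem 2). Any network can be extended, multiplying its average and maximum neighborhood size by at most $d$, so that the value is at most $(1+3d^{-1/18})V^p$ for every $k\ge n/2$. Conversely, if $n$ is large and $k/n$ is bounded away from $1$, every network with average neighborhood size $d$ leaves the sender an advantage of order at least $d^{-1/2}$. In the same regime, we find the exact limit of the lowest value when the size of chains is capped (Proposition 1).

Third, we allow any finite state space. Our extension forces beliefs to within mean-square distance $O(1/\log d)$ of a *nested* profile, in which everyone hears an initial segment of one common sequence of announcements. In large populations, no network with average neighborhood size $d$ improves on this order (Theorem 3). For symmetric sender payoffs that are Lipschitz in beliefs, nested disclosure is exactly the limit of what sparse networks can impose (Corollary 2).

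**Applications.** In voting and marketing, the results show that the effect of targeting depends on how contacts are arranged. Protection comes from many overlapping chains, spread so evenly that no majority can avoid most of them. Our constants are large, so these are statements about scaling rather than practical designs.

### 1.1 An Illustrative Example

A firm needs four of six clients to adopt a product. The product is good with probability $1/3$, and a client adopts if his posterior that it is good is at least $1/2$. The public value is $2/3$ and the private value is $5/6$.

Suppose first that clients 1, 2, and 3 form a triangle and the others are isolated. These three have the same information, and the firm cannot succeed without them. Three links thus give the public value.

Now add the links 4–2, 4–3, 5–1, 5–3, 6–1, and 6–2. Call clients 1, 2, 3 *inner* and the others *outer*. Each inner client sees everything that his two outer neighbors see, so the six linked inner–outer pairs are chains. No chain has three members. The firm can encode its recommendations so that an outer client learns only his own, while an inner client also learns those of his outer neighbors (Lemma 1). Consider the following joint probabilities.

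| Clients advised to reject | Good | Bad |
|---|---|---|
| Nobody | $2/15$ | $0$ |
| One outer client (each of three) | $1/15$ | $0$ |
| One linked inner–outer pair (each of six) | $0$ | $1/15$ |
| Everybody | $0$ | $4/15$ |

An outer client advised to adopt has odds $4:4$ that the product is good. An inner client advised to adopt has odds $3:2$ if both outer neighbors are also advised to adopt, and $1:1$ otherwise. All of them adopt, so the firm succeeds with probability $11/15>2/3$.

This is optimal. The probability that the product is bad and some member of a given chain adopts is at most $1/3$ (Lemma 3). Any four clients meet at least five of the six pairs. Hence, the value is at most $\frac13+\frac65\cdot\frac13=\frac{11}{15}$.

Both halves of the example generalize. When no chain can block the outcome, the sender gains something. When a random chain blocks it with high probability, she gains little.

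### 1.2 Related Literature

The model extends Kamenica and Gentzkow (2011) and goes back to Kerman and Tenev (2021). KTZ identify extensions that restore the private value and give an example whose value is $V^p$. Kerman, Tenev, and Tsodikovich (2025) derive lower bounds on the value from experiments that never target certain receivers, a device we also use. To our knowledge, earlier work neither characterizes the networks with value $V^p$ nor shows that bounded-degree networks can approach it.

Galperti and Perego (2025) and Babichenko, Talgam-Cohen, Xu, and Zabarnyi (2021) use secret sharing to show that only information domination constrains the sender. Lemma 1 is their idea. These papers compare communication structures across all utility functions, whereas we bound the size of the sender's loss. Brooks, Frankel, and Kamenica (2022) determine which hierarchies of beliefs can always be built from nested signals. Zabarnyi (2026) gives algorithms and hardness results for hierarchies, mainly forests. His linear program and his analysis of a three-receiver chain are close to our Lemmas 2 and 3.

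Haghtalab, Qiao, and Yang (2025) show that in some instances, logarithmically many leaks per receiver reduce private persuasion to the order of the public value. Their leaks are chosen after the sender commits, while our sender knows the network in advance. Zhang (2024) compares public signals with signals that spread through persuaded receivers.

Our tools include the Möbius function of a partial order (Rota, 1964), random walks on expanders (Ajtai, Komlós, and Szemerédi, 1987), and the Ramanujan graphs of Marcus, Spielman, and Srivastava (2018). The proof of Theorem 3 uses mean squared error as a potential, as in Aaronson (2005), and sampling at a random scale, as in Valiant and Vazirani (1986).

**Paper structure.** Section 2 describes the model, and Section 3 gives three lemmas. Section 4 presents the main results, and Section 5 concludes. Appendix A contains the network construction, and Appendix B contains the proofs.

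## 2 Setup

**Communication.** The set of receivers is $N=\{1,\dots,n\}$. The state $\omega$ lies in $\Omega=\{X,Y\}$, and $X$ has prior probability $\lambda\in(0,1/2)$. The sender commits to an *experiment*, which assigns to each state a finitely supported distribution over profiles of messages, one message per receiver. The message sets are countably infinite.

**Preferences.** A receiver chooses action $x$ if his posterior on $X$ is at least $1/2$, and action $y$ otherwise. A *voting rule* is a family $\mathcal W$ of *winning coalitions* that is closed under supersets, with $N\in\mathcal W$ and $\emptyset\notin\mathcal W$. The sender wins if the receivers who choose $x$ form a winning coalition. Under *critical mass* $k$, the winning coalitions are those with at least $k$ members. Whenever we use a critical mass, we assume as KTZ do that $k\ge n/2$ and $\lambda<k/(n+k)$.

**Information spillovers.** A network $g$ is an undirected graph on $N$. The neighborhood $N_i=N_i(g)$ consists of $i$ and the receivers linked to him. Receiver $i$ observes the messages of all members of $N_i$. Write
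$$\Delta(g)=\max_i|N_i|,\qquad \bar\Delta(g)=\frac1n\sum_i|N_i|.$$
The number of links is $n(\bar\Delta(g)-1)/2$.

The *value* $V_{\mathcal W}(g)$ is the supremum of the sender's winning probability over experiments. Under critical mass $k$ we write $V_k(g)$. The public value $V^p=2\lambda$ is achievable on every network. The private value $V^n_k=\lambda(1+n/k)$ is the value of the empty network, and it bounds every $V_k(g)$ from above (KTZ, Proposition 1).

**Definition 1 (Chains).** Receiver $i$ *dominates* $j$, written $j\preceq i$, if $N_j\subseteq N_i$. Let $D_i=\{j:j\preceq i\}$. A *class* is a maximal set of receivers with the same neighborhood. A *chain* is a set of receivers in which any two are comparable under $\preceq$.

Since $j\in N_j$, any two members of a chain are linked.

## 3 Basic Results

The sender can hide a receiver's information from everyone who does not dominate him.

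**Lemma 1 (Secret sharing).** *Let the state space be finite, and let $(\ell_j)_{j\in N}$ be finitely valued random labels, jointly distributed with the state. On any network, the sender can generate messages from the labels so that the posterior of each receiver $i$ is $\Pr(\omega=\cdot\mid(\ell_j)_{j\in D_i})$.*

Taking the labels to be recommendations gives lower bounds on the value. For a weight function $p$, let $|p|$ be its total weight.

**Lemma 2 (Recommendations).** *Let $p,q$ be nonnegative weight functions on $\mathcal W$ with $|p|>0$. Suppose that whenever $i\in T\subseteq D_i$,*
$$p(\{A:A\cap D_i=T\})\ \ge\ q(\{A:A\cap D_i=T\}).\tag{1}$$
*Then $V_{\mathcal W}(g)\ge\min\{1,\lambda(1+|q|/|p|)\}$.*

Upper bounds come from chains. Posteriors along a chain form a martingale, so the maximal inequality of Ville (1939) applies to them.

**Lemma 3 (Random chains).** *For any experiment and any chain, the probability that the state is $Y$ and some member of the chain chooses $x$ is at most $\lambda$. If a random chain meets each fixed winning coalition with probability at least $1-\delta>0$, then*
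$$V_{\mathcal W}(g)\le\lambda\Big(1+\frac1{1-\delta}\Big).$$

## 4 Protection from Private Persuasion

### 4.1 Exact Protection

By Lemma 3, a chain that meets every winning coalition forces the public value. Our first theorem says that nothing else does.

**Theorem 1 (Exact protection).** *For every network $g$, voting rule $\mathcal W$, and prior $\lambda\in(0,1/2)$, we have $V_{\mathcal W}(g)=V^p$ if and only if some chain meets every winning coalition.*

If there is no such chain, the sender can afford to lose any one chain. The difficulty is to choose the lost chain at random without alerting the receivers who observe part of it. We give each chain of classes a weight, possibly negative, built from the Möbius function of the domination order. The weights sum to $1$, but those consistent with any observation of a receiver outside the chain sum to $0$. The sender uses the positive weights in state $Y$ and the negative ones in state $X$.

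**Corollary 1 (Critical mass).** *We have $V_k(g)=V^p$ if and only if $g$ has a chain of $n-k+1$ receivers. The least number of links in such a network is $\binom{n-k+1}{2}$.*

Indeed, a set meets every coalition of size $k$ exactly when it has more than $n-k$ members. Every chain is a clique, and an isolated clique is a chain.

The condition does not depend on the prior and can be checked in polynomial time. For instance, a stellar network of depth $\ell$ in the sense of KTZ has value $V^p$ exactly when $\ell\ge n-k$. Under simple majority, exact protection takes about $n^2/8$ links.

### 4.2 Approximate Protection in Sparse Networks

The quadratic cost disappears once we tolerate any fixed advantage for the sender.

**Theorem 2 (Sparse protection).**

*(i) For every network $g$ and every $d\ge2$, there is a network $g^d\supseteq g$ on the same receivers, with $\Delta(g^d)\le d\,\Delta(g)$ and $\bar\Delta(g^d)\le d\,\bar\Delta(g)$, such that*
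$$V_k(g^d)\le\big(1+3d^{-1/18}\big)V^p\qquad\text{for every }k\ge n/2.$$
*The network $g^d$ depends neither on $k$ nor on the prior.*

*(ii) Let $\beta=(n-k)/n>0$ and $\lambda<k/(n+k)$. Every network with $\bar\Delta(g)\le\beta^2n/8$ satisfies*
$$V_k(g)\ge\Big(1+\frac{\beta^{3/2}}{100\sqrt{\bar\Delta(g)}}\Big)V^p.$$

Apply part (i) to the empty network. For $\varepsilon\in(0,1)$, neighborhoods of size $(3/\varepsilon)^{18}$ suffice for a value of at most $(1+\varepsilon)V^p$, however large the population is. By part (ii), an average size of at least $\beta^3/(100\varepsilon)^2$ is necessary when $\beta$ is fixed and $n$ is large.

For part (i), we split the receivers into about $\log d$ layers and join consecutive layers by an expander. We then add enough links to make each receiver dominate everyone below him. A random walk up the layers is a chain, and it rarely avoids any given majority. Each chain is tiny compared with $n-k+1$, but together they do almost the same job as one long chain.

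For part (ii), the sender gives up on the receivers with many neighbors. In state $Y$, she also gives up on a random set of neighborhoods, each chosen with probability inversely proportional to its size.

When the constraint is on the size of chains rather than on degrees, the layered construction is asymptotically optimal.

**Proposition 1 (Depth).** *Fix $h\ge1$, $\kappa\in[1/2,1)$, and $\lambda<\kappa/(1+\kappa)$. As $n\to\infty$ and $k/n\to\kappa$, the lowest value among networks whose chains have at most $h$ members converges to*
$$\lambda\Big(1+\frac1{1-(1-\kappa)^h}\Big).$$

The formula gives the private value at $h=1$ and approaches the public value geometrically as $h$ grows.

**Remark 1 (Non-monotonicity).** Further links can undo the protection, by a matching argument like that of KTZ for galaxies. Suppose that $n$ is even, no receiver is isolated, and $\Delta(g)^2\le n/2$. Each receiver is then at distance at least $3$ from at least $n/2$ others. A graph on $n\ge3$ vertices with minimum degree at least $n/2$ has a Hamiltonian cycle (Dirac, 1952), so we can pair off all receivers at distance at least $3$.

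Link each pair. A receiver's old neighbors do not observe his new partner, and his partner does not observe them. Hence, no one dominates anyone else, and the value is $V^n_k$ by Lemma 1. Alternate this step with Theorem 2(i), starting from a large even circle. The value then moves between $V^n_k$ and at most $(1+\varepsilon)V^p$ any prescribed number of times, while degrees stay bounded independently of $n$.

### 4.3 General States and Payoffs

In this subsection, $\Omega$ is any finite set with at least two states, and the prior has full support. Let $\mu_i\in\mathbb R^\Omega$ be the posterior of receiver $i$, and let $\|\cdot\|$ be the Euclidean norm.

**Definition 2 (Targeting power).** A random belief profile $(\nu_i)_{i\in N}$ is *nested* if there are an ordering $i_1,\dots,i_n$ of $N$ and finitely valued random variables $z_1,\dots,z_n$ such that $\nu_{i_a}=\Pr(\omega=\cdot\mid z_1,\dots,z_a)$ for all $a$. The sender's *targeting power* on $g$ is
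$$\tau(g)=\sup_{\text{experiments}}\ \inf_{\nu\text{ nested}}\ \frac1n\sum_i\mathbb E\|\mu_i-\nu_i\|^2,$$
where the $z_a$ may have any joint distribution with the state and the messages.

When $\tau(g)$ is small, the sender can do little more than prepare one story and decide how much of it each receiver hears.

**Theorem 3 (Beliefs).**

*(i) The network $g^d$ of Theorem 2 satisfies $\tau(g^d)\le44/\ln d$ for every finite state space and prior.*

*(ii) For every state space and prior as above, there is $c>0$ with the following property. For every $d\ge2$ and all $n$ that are sufficiently large given $d$ and the prior, every network with $\bar\Delta(g)\le d$ satisfies $\tau(g)\ge c/\ln d$.*

Thus, in large populations, the least targeting power compatible with neighborhoods of size $d$ is $\Theta(1/\log d)$.

Now let the sender's payoff be a function $v(\omega,\mu_1,\dots,\mu_n)$. Let $V(g)$ be the supremum of her expected payoff on $g$, and let $V^{\mathrm{nest}}$ be its supremum over nested profiles.

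**Corollary 2 (General payoffs).** *Suppose that $v$ is symmetric in the beliefs and satisfies $|v(\omega,\mu)-v(\omega,\mu')|\le\frac1n\sum_i\|\mu_i-\mu_i'\|$. Then for every network $g$ and every $d\ge2$,*
$$V(g)\ge V^{\mathrm{nest}}-\big(\bar\Delta(g)/n\big)^{1/4}\qquad\text{and}\qquad V(g^d)\le V^{\mathrm{nest}}+\frac7{\sqrt{\ln d}}.$$

For these payoffs, no network with $o(n^2)$ links holds the sender appreciably below $V^{\mathrm{nest}}$. A single family of bounded-degree networks comes arbitrarily close to that bound for all of them at once.

## 5 Conclusion

With identical binary-action receivers, peer communication removes the gain from private messages exactly when a chain can block the outcome. Under majority rule, this requires a dense network. A bounded number of contacts per receiver nevertheless removes all but an arbitrarily small part of the gain, even though the sender knows the network.

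Our bounds match for exact protection, for chains of bounded size in the large-population limit, and up to a constant factor for targeting power. They do not match for the exponent in Theorem 2. Under majority rule, the smallest advantage at degree $d$ lies between the orders $d^{-1/2}$ and $d^{-1/18}$, and we leave the exact rate open.

## Appendix A: The Layered Extension

We use the following form of the main theorem of Marcus, Spielman, and Srivastava (2018).

*For all integers $m\ge1$ and $B\ge3$, there is an $m\times m$ matrix $Q$ that is an average of $B$ permutation matrices and has operator norm at most $\sigma=2\sqrt{B-1}/B$ on the vectors whose coordinates sum to zero.*

The same bound holds for $Q^{\mathsf T}$.

Fix a network $g$ and positive integers $L,m$ with $Lm\le n$. Name $Lm$ of the receivers $(t,a)$, where $t\le L$ is the *layer* and $a\le m$. Place $(t,a)$ directly below $(t+1,b)$ whenever $Q_{ab}>0$. Let $\trianglelefteq$ be the reflexive and transitive closure of this relation on $N$. The *layered extension* $g^+$ is defined by
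$$j\in N_i(g^+)\iff j'\in N_{i'}(g)\ \text{ for some } i'\trianglelefteq i\text{ and }j'\trianglelefteq j.$$
This relation is symmetric and contains $g$.

**Lemma 4 (Layers).**

*(a) If $j\trianglelefteq i$, then $i$ dominates $j$ in $g^+$.*

*(b) $\Delta(g^+)\le B^{2L}\Delta(g)$ and $\bar\Delta(g^+)\le B^{2L}\bar\Delta(g)$.*

*(c) Let $a_1,\dots,a_L$ be the random walk with uniform start and transition matrix $Q$. Each $a_t$ is uniform, and $C=\{(t,a_t):t\le L\}$ is a chain of $g^+$. If a coalition omits at most a fraction $\beta$ of the layered receivers, then $C$ misses it with probability at most $(\sigma+(1-\sigma)\beta)^L$.*

*Proof.* Part (a) follows from the transitivity of $\trianglelefteq$.

For (b), each receiver has at most $1+B+\dots+B^{L-1}\le B^L$ receivers weakly above him, and at most as many weakly below him. Hence,
$$|N_i(g^+)|\le B^L\sum_{i'\trianglelefteq i}|N_{i'}(g)|.$$
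Take the maximum and the average over $i$.

The first two claims of (c) follow from double stochasticity and (a). For the last, we adapt the standard argument (see Vadhan, 2012, Section 4.2). Let $\beta_t$ be the omitted fraction of layer $t$, and let $P_t$ be the projection onto the omitted coordinates. Let $J$ be the matrix with all entries $1/m$.

The matrix $Q-(1-\sigma)J$ multiplies constant vectors by $\sigma$ and agrees with $Q$ on their orthogonal complement, which it preserves. Its norm is therefore at most $\sigma$. Since $\|P_tJP_{t+1}\|=\sqrt{\beta_t\beta_{t+1}}$, we get
$$\|P_tQP_{t+1}\|\le\sigma+(1-\sigma)\sqrt{\beta_t\beta_{t+1}}.$$
With $\beta_{L+1}=\beta_1$, the probability of missing the coalition is
$$\frac1m\mathbf 1^{\mathsf T}P_1QP_2\cdots QP_L\mathbf 1\le\sqrt{\beta_L\beta_1}\prod_{t<L}\|P_tQP_{t+1}\|\le\prod_{t=1}^L\Big(\sigma+(1-\sigma)\frac{\beta_t+\beta_{t+1}}2\Big).$$
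The inequality of arithmetic and geometric means completes the proof. ∎

## Appendix B: Proofs

**Proof of Lemma 1.** Encode the labels as elements of a finite cyclic group. Given the state and the labels, draw independently for each $j$ a tuple $(r_{ju})_{u\in N_j}$, uniformly among the tuples with sum $\ell_j$. Send receiver $u$ the list $(r_{ju})_{j\in N_u}$.

Receiver $i$ sees $r_{ju}$ exactly when $u\in N_i\cap N_j$. If $j\in D_i$, he sees the whole $j$-th tuple. It reveals $\ell_j$, and its conditional distribution depends only on $\ell_j$. If $j\notin D_i$, he sees a proper part of the tuple, which is uniform whatever the state and labels are. The tuples are conditionally independent, so his posterior is as claimed. ∎

**Proof of Lemma 2.** Scale $p$ and $q$ by a common factor so that $|p|=\lambda$. If now $|q|>1-\lambda$, scale $q$ down to total weight $1-\lambda$. Both steps preserve (1).

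Draw the state and a coalition $A$ so that $(X,A)$ has probability $p(A)$ and $(Y,A)$ has probability $q(A)$. Give the remaining probability to $(Y,\emptyset)$. Apply Lemma 1 with $\ell_j=\mathbf 1[j\in A]$. By (1), every member of $A$ chooses $x$. The sender thus wins with probability at least $|p|+|q|$. ∎

**Proof of Lemma 3.** List the chain as $i_1\preceq\dots\preceq i_r$. Let $E_t$ be the event that $i_t$ is the first in the list to choose $x$. This event is determined by what $i_t$ observes, and his posterior on $X$ is at least $1/2$ on it. Hence, $\Pr(E_t,Y)\le\Pr(E_t,X)$. The events are disjoint, so summing gives the first claim.

Now draw the random chain $C$ independently of the state and the messages. Then
$$(1-\delta)\Pr(\text{sender wins},\,Y)\le\Pr(\text{some member of }C\text{ chooses }x,\,Y)\le\lambda.$$
State $X$ adds at most $\lambda$ to the winning probability. ∎

**Proof of Theorem 1.** Sufficiency is Lemma 3 with $\delta=0$. For necessity, suppose that no chain meets every winning coalition. By monotonicity, the complement of every chain is winning.

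Order the classes by domination, and adjoin a new least element $\hat0$ and a new greatest element $\hat1$. Define $w(a,b)$ for $a<b$ recursively by
$$\sum_{b:\,a<b\le c}w(a,b)=1\qquad\text{for all }a<c.\tag{2}$$
Thus $w$ is the negative of the Möbius function. The *weight* of a strictly increasing path is the product of $w$ over its steps.

For every $a$, the paths from $a$ to $\hat1$ have total weight $1$. For $a=\hat1$, this is the empty product. For other $a$, it follows by downward induction: group the paths by their first step and use (2) with $c=\hat1$.

Each totally ordered set of classes $Z=\{c_1<\dots<c_r\}$, including the empty set, corresponds to the path $\hat0,c_1,\dots,c_r,\hat1$. Let $\phi(Z)$ be the weight of this path, and let $A(Z)$ be the set of receivers outside these classes. The sets $A(Z)$ are distinct winning coalitions. Define
$$q(A(Z))=\max\{\phi(Z),0\},\qquad p(A(Z))=\max\{-\phi(Z),0\},$$
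and let $p$ and $q$ vanish elsewhere. Then $|q|-|p|=\sum_Z\phi(Z)=1$.

We claim that (1) holds with equality. Let $i$ belong to class $c$, and let $i\in T\subseteq D_i$. If no $Z$ satisfies $A(Z)\cap D_i=T$, both sides are zero. Otherwise, this condition says that $\{b\in Z:b\le c\}$ equals a fixed totally ordered set $Z_0$ with $c\notin Z_0$.

Let $a$ be the greatest element of $Z_0\cup\{\hat0\}$, so that $a<c$. The relevant paths are exactly those that run through $Z_0$ up to $a$, step to some $b\not\le c$, and then continue arbitrarily to $\hat1$. The continuations from each $b$ have total weight $1$. So the total weight of these paths is the weight of their common initial part times
$$\sum_{b:\,a<b\le\hat1}w(a,b)-\sum_{b:\,a<b\le c}w(a,b)=1-1=0.$$
This proves the claim.

Since $|q|\ge1$, some nonempty coalition $A$ has $q(A)>0$. Applying (1) with $i\in A$ and $T=A\cap D_i$ gives $|p|>0$. Lemma 2 now yields $V_{\mathcal W}(g)\ge\min\{1,\lambda(2+1/|p|)\}>2\lambda$. ∎

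**Proof of Theorem 2(i).** Take $B=37$, so that $\sigma=12/37$ and $B^2=1369<(3/2)^{18}$.

If $d<1369$, let $g^d=g$. The bound holds because $3d^{-1/18}>2$ and $V^n_k\le\frac32V^p$. If $d\ge1369$ and $n\le d$, let $g^d$ be the complete network, whose value is $V^p$.

Otherwise, put $L=\lfloor\log_{1369}d\rfloor\ge1$ and $m=\lfloor n/L\rfloor$, and let $g^d$ be the layered extension of $g$. Lemma 4(b) gives the bounds on neighborhood sizes.

Since $n>1369^L\ge76L$, the fraction of layered receivers omitted by a winning coalition is at most
$$\frac{n-k}{Lm}\le\frac n{2(n-L)}\le\frac{38}{75}.$$
We have $\frac{12}{37}+\frac{25}{37}\cdot\frac{38}{75}=\frac23$. By Lemma 4(c), Lemma 3 applies with $\delta=(2/3)^L\le2/3$. Therefore,
$$V_k(g^d)\le\lambda(2+3\delta)=\big(1+\tfrac32\delta\big)V^p.$$
Finally, $d<1369^{L+1}<(3/2)^{18(L+1)}$ gives $\delta<\frac32d^{-1/18}$. ∎

**Proof of Theorem 2(ii).** Put $d=\bar\Delta(g)$, $r=n-k=\beta n$, $K=2d/\beta$, and $\alpha=\beta/8$. The hypothesis gives $K\le r/4$. The set $H=\{i:|N_i|>K\}$ has at most $nd/K=r/2$ members. For $j\notin H$, let $M_j=N_j\setminus H$, so that $1\le|M_j|\le K$.

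Form a random set $R$ by including each $j\notin H$ independently with probability $\alpha/|M_j|$. Define
$$Z=\begin{cases}H\cup\bigcup_{j\in R}N_j&\text{if }\sum_{j\in R}|M_j|\le r/2,\\ H&\text{otherwise.}\end{cases}$$
Then $|Z|\le r$, so $N\setminus Z$ is winning.

The set $Z$ is closed upward under domination. This is clear for $H$. If $i\in N_j$ and $i\preceq i'$, then $j\in N_i\subseteq N_{i'}$, so $i'\in N_j$.

We show that each receiver lies in $Z$ with probability at least $\delta=\alpha/(4\sqrt K)$. It suffices to consider $i\notin H$. Since $i\in M_i$,
$$\sum_{j\in M_i}\frac1{|M_j|}\ge\max\Big\{\frac1{|M_i|},\frac{|M_i|}K\Big\}\ge\frac1{\sqrt K}.$$
Hence, $R$ meets $M_i$ with probability at least $1-e^{-\alpha/\sqrt K}\ge\alpha/(2\sqrt K)$.

Condition on $j$ being the lowest-numbered member of $R\cap M_i$. Every other receiver is then either excluded from $R$ or included with his original probability. So the conditional expectation of $\sum_{u\in R\setminus\{j\}}|M_u|$ is at most $\alpha n=r/8$. By Markov's inequality, this sum is at most $r/4$ with conditional probability at least $1/2$. As $|M_j|\le r/4$, the first case in the definition of $Z$ then applies, and $i\in N_j\subseteq Z$. This proves $\Pr(i\in Z)\ge\delta$.

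Let $q$ be the distribution of $N\setminus Z$, and let $p$ put weight $1-\delta$ on $N$. If $i\notin Z$, then $D_i$ is disjoint from $Z$. The right side of (1) therefore vanishes unless $T=D_i$, where it is at most $1-\delta$. So (1) holds.

Since $\delta\le\beta$, we have $\lambda(1+1/(1-\delta))\le V^n_k<1$. Lemma 2 gives $V_k(g)\ge(1+\delta/2)V^p$, and
$$\frac\delta2=\frac{\beta^{3/2}}{64\sqrt{2d}}\ge\frac{\beta^{3/2}}{100\sqrt d}.\qquad∎$$

**Proof of Proposition 1.** *Lower bound.* Let all chains of $g$ have at most $h$ members. Then each class has at most $h$ members. Define the *level* of a class as the largest number of classes in a strictly increasing sequence ending at it. Levels lie in $\{1,\dots,h\}$, and $D_i$ consists of the class of $i$ and classes of lower levels.

Fix $0<\beta<1-\kappa$. Group the classes by level and size. From a group of $u$ classes, remove a uniformly random subset of size $\lfloor\beta u\rfloor$ or $\lceil\beta u\rceil$, with mean size $\beta u$. Do this independently across groups. Each class is removed with probability $\beta$, and at most $\beta n+h^3$ receivers are removed. For large $n$, the remaining set $A$ is always winning.

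Let $A^s$ be the union of $A$ and all classes of level at least $s$. Let $q$ be the distribution of $A$, and put
$$p=\sum_{s=1}^h(1-\beta)\beta^{h-s}\cdot(\text{distribution of }A^s).$$
Then $|q|=1$ and $|p|=1-\beta^h$.

To check (1), let $i$ have level $t$. We may assume that $T$ contains his whole class, since otherwise the right side is zero. Let $\rho$ be the probability that $A$ agrees with $T$ on the part of $D_i$ below level $t$. The right side of (1) is $(1-\beta)\rho$. The terms with $s\ge t$ contribute
$$(1-\beta)\beta^{h-t}\rho+\sum_{s>t}(1-\beta)\beta^{h-s}(1-\beta)\rho=(1-\beta)\rho$$
to the left side. Lemma 2 gives $V_k(g)\ge\lambda(1+1/(1-\beta^h))$, as this number is below $1$. Let $\beta\uparrow1-\kappa$.

*Upper bound.* For $h=1$, use the empty network. For $h\ge2$, fix $B\ge3$, and put $\chi=B^{4h}$ and $m=\lfloor(n-4\chi)/h\rfloor$. On a set $N'$ of $hm$ receivers, form the layered extension $g'$ of the empty network with $h$ layers. We add a few receivers to rule out unintended domination.

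Since $\Delta(g')\le B^{2h}$, we can greedily color $N'$ with $\chi$ colors so that distinct receivers within distance $2$ in $g'$ have different colors. For each color, take two receivers outside $N'$ as *markers*. Link both to every $i\in N'$ such that $j\trianglelefteq i$ for some $j$ of that color. Also link each marker to its own *leaf*, a further receiver with no other links. All remaining receivers are isolated.

In the resulting network, $j\trianglelefteq i$ still implies $j\preceq i$. Conversely, let $i,j\in N'$ and $j\preceq i$. Then $i$ is linked to the markers of the color of $j$, so $j'\trianglelefteq i$ for some $j'$ of that color. Both $j$ and $j'$ lie in $N_i(g')$, which forces $j'=j$. Thus chains within $N'$ have at most $h$ members.

No member of $N'$ dominates a marker, because of the marker's leaf. No marker dominates a member of $N'$, because that member's neighborhood contains two markers and a marker's contains only one. Since chains are cliques, every chain not contained in $N'$ has at most two members.

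By Lemma 4(c), Lemma 3 applies with $\delta$ tending to $(\sigma+(1-\sigma)(1-\kappa))^h$ as $n\to\infty$. Let $B\to\infty$, so that $\sigma\to0$. ∎

**Proof of Theorem 3(i).** Let $\theta\in\mathbb R^\Omega$ be the indicator vector of the state. Posteriors are conditional expectations of $\theta$, and $\mathbb E\|\theta-\mathbb E\theta\|^2\le1$. Comparing every belief with the prior gives $\tau\le1$, which settles the case $d<1369$. On the complete network, $\tau=0$. It remains to treat the layered case.

Fix an experiment. Let $\mu_{t,a}$ be the posterior of receiver $(t,a)$, and let $\bar\mu_t=\frac1m\sum_a\mu_{t,a}$. Define
$$e_t=\frac1m\sum_a\mathbb E\|\theta-\mu_{t,a}\|^2,\qquad s_t=\frac1m\sum_a\mathbb E\|\mu_{t,a}-\bar\mu_t\|^2.$$
Then $\mathbb E\|\theta-\bar\mu_t\|^2=e_t-s_t$.

For $t<L$, receiver $(t+1,b)$ can compute $f_b=\sum_aQ_{ab}\mu_{t,a}$ by Lemma 4(a). The vectors $f_b$ have average $\bar\mu_t$, and the norm bound on $Q^{\mathsf T}$ gives
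$$\sum_b\|f_b-\bar\mu_t\|^2\le\sigma^2\sum_a\|\mu_{t,a}-\bar\mu_t\|^2.$$
A conditional expectation minimizes mean squared error, so
$$e_{t+1}\le\frac1m\sum_b\mathbb E\|\theta-f_b\|^2\le e_t-(1-\sigma^2)s_t.$$
Sum over $t<L$, and use $e_1\le1$ and $s_L\le e_L$. This gives $\sum_{t=1}^Ls_t\le1/(1-\sigma^2)<5/4$.

The average of $\mathbb E\|\mu_{t,a}-\mu_{t,a'}\|^2$ over all $a,a'$ is $2s_t$. The walk in Lemma 4(c) has uniform marginals, so some fixed realization $a_1,\dots,a_L$ satisfies
$$\sum_t\frac1m\sum_a\mathbb E\|\mu_{t,a}-\mu_{t,a_t}\|^2\le\frac52.$$
Assign the belief $\mu_{t,a_t}$ to every receiver in layer $t$. Assign the prior to the fewer than $L$ receivers outside the layers. This profile is nested, because the receivers $(t,a_t)$ form a chain. As $n\ge2L^2$,
$$\tau(g^d)\le\frac{5m}{2n}+\frac Ln\le\frac3L\le\frac{6\ln1369}{\ln d}\le\frac{44}{\ln d}.\qquad∎$$

**Proof of Theorem 3(ii).** Fix a state $X$, and let $\lambda\in(0,1)$ be its probability. Put $K=\lceil2d\rceil$ and $L=\lceil\log_2K\rceil+1\le5\log_2d$. The set $H=\{i:|N_i|>K\}$ has at most $n/2$ members. For $i\notin H$, let $M_i=N_i\setminus H$.

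Consider the following experiment. In state $X$, everyone gets message $x$. In any other state, the sender draws a scale $\ell$ uniformly from $\{1,\dots,L\}$. Each receiver outside $H$ then gets message $y$ independently with probability $2^{-\ell}$, and all other messages are $x$. A receiver who sees a $y$ has posterior $0$ on $X$. One who does not has posterior at least $\lambda$.

Let $i,j\notin H$ have disjoint sets $M_i$ and $M_j$. Some scale satisfies $1/4<2^{-\ell}|M_i|\le1/2$. At this scale, $i$ sees a $y$ with probability between $1-e^{-1/4}>1/5$ and $1/2$, independently of whether $j$ does. So exactly one of them sees a $y$ with conditional probability at least $1/5$. Therefore,
$$\mathbb E\big(\mu_i(X)-\mu_j(X)\big)^2\ge\eta:=\frac{\lambda^2(1-\lambda)}{5L}.\tag{3}$$

Take any nested profile. Number the $u\ge n/2$ receivers outside $H$ in its order. Write $\mu_a$ and $\nu_a$ for the $X$-coordinates of the actual and nested beliefs of the $a$-th one. Put
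$$w=2K^2,\qquad E=\sum_{a\le u}\mathbb E(\mu_a-\nu_a)^2,\qquad S=\sum_{a=1}^{u-w}\sum_{b=1}^w\mathbb E(\mu_{a+b}-\mu_a)^2.$$
Each $M_i$ meets $M_j$ for at most $K^2$ receivers $j\notin H$. For each $a$, inequality (3) thus applies to at least half of the values of $b$. Hence, $S\ge(u-w)w\eta/2$.

The sequence $(\nu_a)$ is a martingale in $[0,1]$, so $\mathbb E(\nu_{a+b}-\nu_a)^2=\mathbb E\nu_{a+b}^2-\mathbb E\nu_a^2$. For fixed $b$, these terms sum to at most $b$. Also,
$$(\mu_{a+b}-\mu_a)^2\le3(\mu_{a+b}-\nu_{a+b})^2+3(\nu_{a+b}-\nu_a)^2+3(\nu_a-\mu_a)^2.$$
It follows that $S\le6wE+3w^2$.

Combining the two bounds gives $E\ge(u-w)\eta/12-w/2$. For $n$ large given $d$ and $\lambda$, we conclude that
$$\tau(g)\ge\frac\eta{25}\ge\frac{\lambda^2(1-\lambda)}{625\log_2d}.\qquad∎$$

**Proof of Corollary 2.** The second inequality follows from Theorem 3(i), the Lipschitz condition, and the Cauchy–Schwarz inequality.

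For the first, number the receivers by weakly increasing neighborhood size, keeping each class consecutive. Take any nested profile. By the symmetry of $v$, we may assume that $\nu_a=\Pr(\omega=\cdot\mid z_1,\dots,z_a)$.

Let $f(a)$ be the first member of the class of $a$, and give receiver $a$ the label $(z_1,\dots,z_{f(a)})$. If $b\preceq a$, then $f(b)\le f(a)$. By Lemma 1, the sender can give every receiver $a$ the posterior $\nu_{f(a)}$.

Let $s$ be the size of the largest class. Classes are cliques, so $s^2\le n\bar\Delta(g)$. The increments of $(\nu_a)$ are orthogonal, and their mean squares sum to at most $1$. Each increment enters at most $s$ of the differences $\nu_a-\nu_{f(a)}$. Hence,
$$\frac1n\sum_a\mathbb E\|\nu_a-\nu_{f(a)}\|^2\le\frac sn\le\sqrt{\bar\Delta(g)/n}.$$
By the Lipschitz condition and the Cauchy–Schwarz inequality, the sender loses at most $(\bar\Delta(g)/n)^{1/4}$ relative to $\nu$. ∎
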